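\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cut}{cut}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Functional multi-armed bandits without known convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the functional multi-armed bandit problem (FMAB), in which oracle calls are shared among $K$ convex functions and regret is measured against the smallest of their minima.
The \algname{F-LCB} algorithm for this problem must be given a convergence rate for every arm, and its regret bounds exceed the accompanying lower bounds by a factor of $\sqrt K$ or $K$.
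We address both issues for exact first-order oracles.
First, we determine the minimax regret of deterministic algorithms up to an absolute constant, allowing each arm its own smoothness, Lipschitz and strong convexity constants.
Second, we propose \algname{F-Level}, an algorithm that needs neither these constants, nor the function classes, nor the horizon.
It attains the minimax regret for Lipschitz convex, smooth convex and smooth strongly convex arms.
For strongly convex Lipschitz arms it attains the logarithmic bound of \algname{F-LCB} up to a factor of $\log K$.
Finally, we show that this factor is nearly necessary: a deterministic algorithm that does not know the strong convexity constant of each arm must lose $\Omega(\log K/(\log\log K)^4)$.
\end{abstract}

\section{Introduction}
In the FMAB problem of Dorn, Katrutsa, Latypov and Soboleva~\cite{dorn}, an agent faces $K$ unknown convex functions $f_i$ on decision sets $\X_i$.
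In round $t$ it selects an arm $i_t$ and a point $x^t\in\X_{i_t}$, and queries the oracle of $f_{i_t}$ at that point.
It wants to keep small the regret
\begin{equation}\label{eq:regret}
R_O(T)=\sum_{t=1}^T\left[f_{i_t}(x^t)-f^*\right],\qquad f^*=\min_i f_i^*,\quad f_i^*=\min_{x\in\X_i}f_i(x).
\end{equation}
This describes the training of competing models under a shared budget.

The \algname{F-LCB} algorithm~\cite{dorn} subtracts from the current value of each arm the convergence rate $g_i(k)$ of its optimizer, and plays the arm with the smallest result.
For known rates $g_i(k)=\beta_i/k^r$, the main regret theorem \cite[Theorem~3]{dorn} gives bounds of order $(\sum_i\beta_i^{1/r})^rT^{1-r}$, $\sum_i\beta_i\log T$ and $\sum_i\beta_i$ for $r<1$, $r=1$ and $r>1$, respectively.

Two questions remain.
The first is whether the rates have to be known, a limitation pointed out in~\cite{dorn}.
An arm that has stopped improving may be solved, or it may decrease slowly in a direction that has not been found yet, and the rate is what tells these cases apart.
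The second is whether the dependence on $K$ is right, since the general lower bounds in~\cite{dorn} do not grow with $K$.

Our contributions are as follows:
\begin{itemize}
\item We prove a minimax lower bound that is tight in $K$, $T$ and the constants of the individual arms (Theorem~\ref{thm:minimax}).
\item We develop the \algname{F-Level} algorithm, which needs only the decision sets. It retains the bounds of \algname{F-LCB} on three of the four function classes of~\cite{dorn}, and loses a factor of $\log K$ on the fourth. Given the strong convexity constants alone, it is minimax optimal on all four classes and on their mixtures (Theorem~\ref{thm:main}).
\item We prove that the factor $\log K$ is necessary up to a power of $\log\log K$ (Theorem~\ref{thm:price}).
\end{itemize}

\paragraph{Related works}
The closest work is~\cite{dorn}.
A remark in its appendix obtains the order $\sqrt{KT}$ for Lipschitz arms, for algorithms restricted to explore indistinguishable arms equally.
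The \algname{M-LCB} algorithm~\cite{latypov} extends \algname{F-LCB} to stochastic experts and several updates per round.
It still needs known rates, and its lower bound is built from noisy bandit problems, so it does not apply to exact oracles.
General model selection methods~\cite{corral,pacchiano} can work without known rates, at a polynomial cost.
For example, the bound of~\cite{pacchiano} is $\tilde O(dK\sqrt T+d^2\sqrt{KT})$ when the best learner has regret $d\sqrt T$ with $d\ge1$.
Such bounds give neither bounded nor logarithmic regret.

For a single function, adaptation is well developed.
Level methods~\cite{lnn,nerml} need no Lipschitz constant, and Lan's accelerated versions~\cite{lan} also adapt to smoothness.
Universal online methods adapt to curvature~\cite{metagrad,maler}.
Recent bundle-level methods~\cite{zhangsra,linzhang,jiang} handle unknown growth through procedures that either improve a point or certify it within a limited radius.
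Our single-arm test follows this pattern, and we take its initialization and one-step recursion from~\cite{lan}.
The new parts are the bound on the cumulative loss of such a test, the rule that limits its radius, and the allocation among arms.
Giving each arm a $1/K$ share of the budget for free is in the spirit of \algname{MOSS}~\cite{moss}.
Our lower bounds use resisting oracles~\cite{ny,nesterov}, and we measure the cost of unknown constants by a ratio to the minimax value, as in~\cite{carmon}.

\section{Problem statement}
This section fixes the oracle model and the quantities in which our bounds are expressed.

\subsection{Functional multi-armed bandit problem (FMAB)}
Each $\X_i$ is a known compact convex subset of a Euclidean space, with diameter $R_i>0$.
A query to arm $i$ at $x$ returns $f_i(x)$ and a subgradient $f_i'(x)$.
It therefore yields the affine minorant
\[
\cut_x(y)=f_i(x)+\ip{f_i'(x)}{y-x}.
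\]
As in the initialization of \algname{F-LCB}, the agent queries every arm twice before round~$1$.
Every later query is a round and counts in~\eqref{eq:regret}.

\subsection{Notation for function classes}
We use the assumption of~\cite{dorn}: there are $\mu_i,L_i,M_i\ge0$ such that for all $x,y\in\X_i$,
\begin{equation}\label{eq:class}
\frac{\mu_i}{2}\|y-x\|^2\le f_i(y)-\cut_x(y)\le\omega_i(\|y-x\|),\qquad \omega_i(s)=\frac{L_i}{2}s^2+M_is.
\end{equation}
Smooth arms have $M_i=0$ and Lipschitz arms have $L_i=0$.
If all subgradients $f_i'(x)$ have norm at most $G$, the upper inequality holds with $L_i=0$ and $M_i=2G$.
Different arms may belong to different classes.

Put $W_i=\omega_i(R_i)$ and
\[
h_i(\eps)=\frac{M_i^2R_i^2}{\eps+\mu_iR_i^2},\qquad
H_i(\eps)=\int_0^{R_i^2}\frac{M_i^2\,ds}{\eps+\mu_is}=\int_\eps^\infty h_i(s)\,\frac{ds}{s}.
\]
Thus $H_i(\eps)=\frac{M_i^2}{\mu_i}\log(1+\mu_iR_i^2/\eps)$ if $\mu_i>0$, and $H_i(\eps)=M_i^2R_i^2/\eps$ if $\mu_i=0$.
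In both cases $h_i\le H_i$.
The minimax regret will turn out to be of order
\begin{equation}\label{eq:Phi}
\Phi(T)=\inf_{\eps>0}\Psi_T(\eps),\qquad \Psi_T(\eps)=\eps T+\sum_{i=1}^K\left[L_iR_i^2+H_i(\eps)\right].
\end{equation}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{Lower bounds for deterministic setups}
We give one lower bound for known constants and one for unknown constants.
Both are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Minimax lower bound for FMAB]\label{thm:minimax}
Let $T\ge K$, and let each $\X_i$ be a ball of diameter $R_i$ and dimension at least $2T+4$.
Suppose that for each $i$ either $\mu_i\le L_i/2$, or $L_i=0$ and $\mu_iR_i\le M_i$.
For every deterministic algorithm, even one that knows $T$ and all constants, some instance satisfying~\eqref{eq:class} has
\[
R_O(T)\gtrsim\Phi(T).
\]
\end{theorem}

Some condition on $\mu_i$ is needed: if $\mu_i=L_i$ and $M_i=0$, a single query determines $f_i$.
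When all arms have the same constants, the theorem gives the following orders:
\begin{itemize}
\item Lipschitz convex: $MR\sqrt{KT}$, in place of $MR\sqrt T$ in~\cite{dorn};
\item smooth, convex or strongly convex: $KLR^2$, in place of bounds independent of $K$;
\item strongly convex Lipschitz: $K\frac{M^2}{\mu}\log\bigl(1+\frac{\mu R}{M}\sqrt{T/K}\bigr)$, in place of $\frac{M^2}{\mu}\log T$.
\end{itemize}

\begin{theorem}[Price of unknown strong convexity]\label{thm:price}
Let $K$ be sufficiently large, let $T=K^2$, and let each $\X_i$ be the unit ball in dimension at least $K^2$.
For every deterministic algorithm there is an instance satisfying~\eqref{eq:class} with $L_i=0$ and $M_i=12$ for all arms, $\mu_i=1/K$ for one arm and $\mu_i=1$ for the others, on which
\[
R_O(T)\gtrsim\frac{K\log^2K}{(\log\log K)^4}.
\]
\end{theorem}

\begin{remark}
For these constants, both $\Phi(T)$ and the \algname{F-LCB} bound $\sum_i(M_i^2/\mu_i)\log T$ are $O(K\log K)$.
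The algorithm therefore loses a factor $\Omega(\log K/(\log\log K)^4)$, even if the only information it lacks is which arm has the smaller $\mu_i$.
\end{remark}

\section{F-Level algorithm}
This section describes \algname{F-Level} and proves its regret bounds.
The algorithm accepts optional lower estimates $\nu_i\in[0,\mu_i]$.
The default $\nu_i=0$ uses no information about the functions.

\begin{definition}
Each arm has a \emph{center} $c_i\in\X_i$.
We write $u_i=f_i(c_i)$ and $u=\min_iu_i$.
At tolerance $\eps$, the \emph{charge} for querying arm $i$ at $x$ is $\eps+(f_i(x)-u_i)_+$.
The arm is \emph{lagging} if $u_i>u+2\eps$.
\end{definition}

Algorithm~\ref{alg:test} tests whether the center of one arm can be improved.
Algorithm~\ref{alg:main} schedules these tests.
In it, $\kappa\ge4$ is an absolute constant, fixed in the proof of Lemma~\ref{lem:fail}.

\begin{algorithm}[!ht]
\caption{\algname{Test}$(i,\eps,\alpha,\theta,\Lambda)$}\label{alg:test}
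\begin{algorithmic}[1]
\STATE If $\eps\ge\Gamma_i$, return \textsc{clear} without any query.
\STATE Set $\ell=u_i-\eps$, $x_0=z_0=c_i$, $Q_0=\{x\in\X_i:\nu_i\|x-c_i\|^2\le2\eps\}$ and $\bar\rho=\infty$.
\FOR{$k=1,2,\dots$}
\STATE Query $y_k=(1-\alpha)x_{k-1}+\alpha z_{k-1}$. Set $Q_k=\{x\in Q_{k-1}:\cut_{y_k}(x)\le\ell\}$.
\STATE If $Q_k$ is empty or $\rho_k:=\operatorname{dist}(c_i,Q_k)>\bar\rho$, return \textsc{clear}.
\STATE Let $z_k$ be the projection of $c_i$ onto $Q_k$. Query $x_k=(1-\alpha)x_{k-1}+\alpha z_k$ and $p_k=(3x_k-y_k)/2$.
\STATE If one of $y_k,x_k,p_k$ has value at most $u_i-\eps/2$, make it the center and return \textsc{descent}.
\STATE Let $C_k$ be the charge of this test so far. If $\bar\rho=\infty$ and $C_k+(f_i(x_k)-\ell)/\alpha\ge10\theta+20\eps/\alpha$, set $\bar\rho=\Lambda\rho_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{\algname{F-Level} algorithm}\label{alg:main}
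\begin{algorithmic}[1]
\REQUIRE sets $\X_i$; optional estimates $\nu_i$ (default $0$).
\STATE For each $i$, query any $x_i^0\in\X_i$, then query a minimizer $c_i$ of $\cut_{x_i^0}$ over $\X_i$. Set $\Gamma_i=u_i-\cut_{x_i^0}(c_i)$ and $r_i=0$.
\STATE Set $\Gamma=\max_i\Gamma_i$ and $j=0$. If $\Gamma=0$, play the best center forever.
\FOR{each epoch}
\STATE Set $r=\sum_ir_i$, tolerance $\eps=8^{-j}\Gamma$, length $n=2^r4^j$ and budget $b=\eps n$.
\STATE Let $v$ be the number of epochs of length $n$ so far, including this one. Mark all remaining arms open.
\WHILE{some remaining arm $i$ is open or lagging}
\STATE Set $\alpha=\bigl(2\sqrt{\Gamma_i/\eps}+r_i^2/\kappa\bigr)^{-1}$ (needed only if $\eps<\Gamma_i$) and $\Lambda=v^2\sqrt{\kappa K}$. Set $\theta=\infty$ if $i$ is lagging, and $\theta=b/(\kappa K)$ otherwise.
\STATE Run \algname{Test}$(i,\eps,\alpha,\theta,\Lambda)$. As soon as a query brings the total charge of the epoch to $b$ or more, stop the test, increase $r_i$ by one and leave the while loop: the epoch \emph{fails}.
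\STATE On \textsc{descent}, mark $i$ open. On \textsc{clear}, delete $i$ if it is lagging, and mark it closed otherwise.
\ENDWHILE
\STATE Play the best center until the epoch has lasted $n$ rounds.
\STATE If the epoch failed, set $j:=j-1$. Otherwise it \emph{succeeds}, and $j:=j+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The idea is to avoid valid lower confidence bounds most of the time.
A test with $\theta=\infty$ produces such a bound, but its charge can be of order $H_i(\eps)$.
Paying this at every tolerance would turn $\log T$ into $\log^2T$, so we do it only to delete an arm.
The other tests spend an allowance $\theta$ and then stop once their radius has grown by the factor $\Lambda$.
Their answer can be wrong, but only on an arm that is hard enough for $\Phi$ to cover the resulting loss.
Table~\ref{tab:summary} lists the rates that follow.

\begin{table}[!ht]
\centering
\caption{Orders of $R_O(T)$ for $K,T\ge2$. The smooth row includes strongly convex arms; the separate entry for them in~\cite{dorn} omits the scale factor $L_i$.}\label{tab:summary}
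\small
\begin{tabular}{lccc}
\toprule
Function & \algname{F-LCB}, known rates & \algname{F-Level}, $\nu_i=0$ & Lower bound\\
\midrule
Lipschitz convex & $\sqrt{T\sum_iM_i^2R_i^2}$ & $\sqrt{T\sum_iM_i^2R_i^2}$ & Theorem~\ref{thm:minimax}\\[3pt]
Smooth & $\sum_iL_iR_i^2$ & $\sum_iL_iR_i^2$ & Theorem~\ref{thm:minimax}\\[3pt]
Strongly convex Lipschitz & $\sum_i\frac{M_i^2}{\mu_i}\log T$ & $\sum_i\frac{M_i^2}{\mu_i}\log T\log K$ & Theorem~\ref{thm:price}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A single arm}
Write $\Delta_i=u_i-f_i^*$.
The initialization and~\eqref{eq:class} give $\Delta_i\le\Gamma_i\le W_i$, and $\Delta_i$ never increases.
Every test that makes a query has $\alpha\le1/2$.
The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:elem}
For every arm and every $\eta>0$:
\begin{itemize}
\item[(a)] if $\eta\le W_i$, then $W_i\le L_iR_i^2+12H_i(\eta)$;
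\item[(b)] $\mu_iR_i^2\le2W_i$, and $W_i\le L_iR_i^2+2M_i^2/\mu_i$ if $\mu_i>0$;
\item[(c)] if $s_1\ge\eta$ and $s_{k+1}\ge\sqrt2\,s_k$ for all $k$, then $\sum_kh_i(s_k)\le4H_i(\eta)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:test}
Run Algorithm~\ref{alg:test} with $0<\alpha\le1/2$, $\theta\in(0,\infty]$ and $\Lambda\ge2$, and let $\Delta$ be the value of $\Delta_i$ at its start.
The test queries only points of $\X_i$ and terminates. Moreover:
\begin{itemize}
\item[(a)] If it returns \textsc{clear} and $\Delta>\eps$, then $\theta<\infty$ and
\[
\Lambda^2\theta<\alpha L_iR_i^2\,\frac{\eps^2}{\Delta^2}+6h_i(\Delta)\,\frac{\eps}{\Delta}.
\]
\item[(b)] Every point $x$ queried in iteration $k$ satisfies $f_i(x)-f_i^*\le3(f_i(x_{k-1})-f_i^*)+5\alpha W_i$.
\item[(c)] Its total charge is $\lesssim\Delta+\eps/\alpha+\alpha W_i+Z$, where $Z=\min\{H_i(\eps),\ \theta+h_i(\eps)\log\Lambda\}$.
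If $\Delta\ge\eps$ or $\nu_i=\mu_i$, the same holds with $Z=h_i(\eps)$.
\end{itemize}
\end{lemma}

\subsection{Regret bounds}
If $\Gamma=0$ the regret is zero, so assume $\Gamma>0$.
Every query is charged at least $\eps$, so the tests of an epoch fit into its $n$ rounds.
An epoch with $j=0$ succeeds without any test query, and hence $j\ge0$ always.
The parameters change as follows:
\begin{equation}\label{eq:walk}
(\eps,n,b)\to(\eps/8,\,4n,\,b/2)\ \text{ on success},\qquad
(\eps,n,b)\to(8\eps,\,n/2,\,4b)\ \text{ on failure}.
\end{equation}
The epoch with state $(j,r)$ has number $1+j+2r$, so no state repeats.
Consequently, the budgets of epochs with the same $\eps$ are $\Gamma$ times distinct powers of two.
The same holds for epochs with the same $n$.

Let $\delta_i=f_i^*-f^*$.
Define $a_i(\eps)=W_i\sqrt{\eps/\Gamma_i}$ if $\eps<\Gamma_i$, and $a_i(\eps)=0$ otherwise.
In a test that makes a query,
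\begin{equation}\label{eq:alpha}
\alpha L_iR_i^2\le a_i(\eps),\qquad \eps/\alpha+\alpha W_i\le3a_i(\eps)+\eps r_i^2/\kappa.
\end{equation}
A lagging arm with $\Delta_i\le\eps$ has $f_i^*\ge u_i-\eps>u+\eps$, so $\delta_i>\eps$.
By Lemma~\ref{lem:test}(a), an optimal arm is therefore never deleted.
Fix such an arm $i^*$.

At the end of a successful epoch no remaining arm is lagging, and each has been cleared at its current center with $\Lambda^2\theta=v^4b$.
Thus every remaining arm satisfies
\begin{gather}
u_i-f^*\le2\eps+\Delta_{i^*},\label{eq:close}\\
\Delta_i\le\eps\quad\text{or}\quad v^4b<a_i(\eps)\frac{\eps^2}{\Delta_i^2}+6h_i(\Delta_i)\frac{\eps}{\Delta_i}.\label{eq:inv}
\end{gather}
We first show that an epoch can fail only when its budget is small.

\begin{lemma}\label{lem:fail}
Every failed epoch satisfies
\[
b\lesssim\sum_{i=1}^K\Bigl[a_i(\eps)+h_i(\eps)+H_i(\eps)\,\mathbf 1\{\eps<\delta_i\le24\eps\}\Bigr]+\log(Kv)\sum_{i:\,\nu_i<\mu_i}h_i(\eps).
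\]
\end{lemma}

\begin{proof}
Use primes for quantities at the end of the latest successful epoch.
By~\eqref{eq:walk}, $\eps'\le8\eps$ and $n\le4n'$.

Suppose that some arm remaining at that time has $\Delta_i'>8\eps$.
Then $\eps<\Gamma_i$, and the second alternative in~\eqref{eq:inv} holds for the primed quantities.
Multiplying it by $\Delta_i'/\eps'$ gives
\[
b=\eps n\le n'\Delta_i'\le a_i(\eps')+6h_i(\Delta_i')\le3a_i(\eps)+6h_i(\eps),
\]
which proves the claim in this case.

Otherwise, throughout the failed epoch every remaining arm has $\Delta_i\le8\eps$, and $\delta_i\le24\eps$ by~\eqref{eq:close}.
An arm then has at most $16$ descents, is closed at most $17$ times, and is deleted at most once.
So it is tested $O(1)$ times.

Apply Lemma~\ref{lem:test}(c) to each test that makes a query, noting that $\Delta\le8\eps\le4\eps/\alpha$.
Take $Z=h_i(\eps)$ if $\Delta\ge\eps$ or $\nu_i=\mu_i$.
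In the other tests, use $Z\le H_i(\eps)$ if the arm is lagging, in which case $\delta_i>\eps$, and use $Z\le b/(\kappa K)+h_i(\eps)\log\Lambda$ if it is not.
The charges add up to at least $b$, and $\sum_i\eps r_i^2\le\eps r^2\le2b$.
With~\eqref{eq:alpha} we obtain
\[
b\le C\Bigl(\frac{3b}{\kappa}+\sum_i\bigl[a_i(\eps)+h_i(\eps)+H_i(\eps)\mathbf 1\{\eps<\delta_i\le24\eps\}\bigr]+\log\Lambda\sum_{i:\,\nu_i<\mu_i}h_i(\eps)\Bigr),
\]
where $C\ge1$ is an absolute constant that does not depend on $\kappa$.
Fix $\kappa=6C$ and move the first term to the left.
Since $\log\Lambda\lesssim1+\log(Kv)$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:class}, and let $\Phi_\nu$ be~\eqref{eq:Phi} with each $\mu_i$ replaced by $\nu_i$.
For Algorithm~\ref{alg:main} the following bounds hold simultaneously for all $\tau\ge1$:
\begin{itemize}
\item[(i)] $R_O(\tau)\lesssim\Phi_\nu(\tau)\lesssim\sum_iL_iR_i^2+\sqrt{\tau\sum_iM_i^2R_i^2}$. In particular, $R_O(\tau)\lesssim\Phi(\tau)$ if $\nu_i=\mu_i$ for all $i$.
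\item[(ii)] $R_O(\tau)\lesssim\log\bigl(2K\log_2(2\tau)\bigr)\,\Phi(\tau)$.
\item[(iii)] If all $\mu_i>0$, then $R_O(\tau)\lesssim\sum_iL_iR_i^2+\log(2K)\log(2\tau)\sum_iM_i^2/\mu_i$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\eta>0$ and write $\Psi=\Psi_\tau(\eta)$.
Lemma~\ref{lem:elem}(a) gives $W_i\le\eta+L_iR_i^2+12H_i(\eta)$ for every arm, so
\begin{equation}\label{eq:W}
\sum_{i\in I}W_i\lesssim\Psi\qquad\text{whenever }|I|\le\tau.
\end{equation}
Let $B$ be the sum of the budgets of the epochs that begin by round $\tau$.
We show that $R_O(\tau)\lesssim B+\Psi$, and then bound $B$.

\emph{Step 1: regret within an epoch.}
The first epoch has one round and regret at most $\Gamma=b$.
Consider a later epoch with $t$ rounds among the first $\tau$.
Use primes as in Lemma~\ref{lem:fail} and put $D=2\eps'+\Delta_{i^*}'$.
By~\eqref{eq:close}, playing the best center has regret at most $D$, and a test query has regret at most $D$ plus its charge.

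The charges sum to less than $b$ if we leave out the query that makes the epoch fail.
For that query, $f_i(x_{k-1})-f^*\le D+b$, so Lemma~\ref{lem:test}(b) bounds its regret by $3(D+b)+5\alpha W_i$.
Here $\alpha\le(2+r_i^2/\kappa)^{-1}$, and $r_i$ then increases.
The terms $5\alpha W_i$ therefore sum to $O(W_i)$ for each arm.
At most $\tau$ arms contribute, so their total is $O(\Psi)$ by~\eqref{eq:W}.

Finally, $t\eps'\le8b$, and by~\eqref{eq:walk} the epochs that share the same latest successful epoch have total length at most $8n'$.
Hence
\begin{equation}\label{eq:step1}
R_O(\tau)\lesssim B+\Psi+\sum_{\text{successful epochs}}m\,\Delta.
\end{equation}
In each term, $\Delta$ is the value of $\Delta_{i^*}$ at the end of the epoch and $0\le m\le8n$.
The numbers $m$ sum to at most $\tau$, and only epochs counted in $B$ contribute.

\emph{Step 2: wrong clearances of the optimal arm.}
Write $a=a_{i^*}$ and $h=h_{i^*}$.
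The terms of~\eqref{eq:step1} with $\Delta\le\max\{\eps,\eta\}$ sum to at most $8B+\eta\tau$.
In every other term, one of the two summands in~\eqref{eq:inv} exceeds $v^4b/2$.

If the first one does, then $n\Delta\le\sqrt{2a(\eps)b}$.
For fixed $\eps$ the budgets differ by powers of two, so these terms sum to $O(a(\eps)+b_\eps)$, where $b_\eps$ is the largest of those budgets.
Also $\sum_ja(8^{-j}\Gamma)\le2W_{i^*}$.
The total is thus $O(\Psi+B)$.

If the second one does, then $v^4n\Delta<12h(\Delta)\le12v^2h(v^2\Delta)$, because $sh(s)$ is nondecreasing.
Let $s_n>0$ be the solution of $ns=12h(s)$.
Then $\eta<v^2\Delta<s_n$, and so $n\Delta\le12h(s_n)/v^2$.
The equation for $s_n$ reads $s(s+\mu_{i^*}R_{i^*}^2)=12M_{i^*}^2R_{i^*}^2/n$, which implies $s_{2n}\le s_n/\sqrt2$.
Epochs of the same length have distinct $v$, and all lengths are powers of two.
By Lemma~\ref{lem:elem}(c), these terms sum to $O(H_{i^*}(\eta))$.

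We conclude that $R_O(\tau)\lesssim B+\Psi$.

\emph{Step 3: the sum of the budgets.}
By~\eqref{eq:walk}, $B\le\Gamma+B/2+4\sum b$, where the sum runs over the failed epochs that end by round $\tau$.
We have $\Gamma\lesssim\Psi$ by~\eqref{eq:W}.
The failed epochs with $\eps\le\eta$ contribute $\sum\eps n\le\eta\tau$.

Among those with $\eps>\eta$, keep only the epoch with the largest budget for each $n$.
Among these, keep only the epoch with the largest budget for each $\eps$.
Each selection retains at least half of the sum.
The resulting family $\mathcal E$ has distinct lengths and distinct tolerances, and $B\lesssim\Psi+\sum_{\mathcal E}b$.

An epoch that ends by round $\tau$ has $n\le\tau$, so its number is $1+j+2r\le1+2\log_2\tau$.
Since the lengths in $\mathcal E$ are distinct, their counters $v$ count disjoint sets of such epochs. Therefore
\begin{equation}\label{eq:v}
\sum_{\mathcal E}v\le1+2\log_2\tau.
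\end{equation}

Now sum Lemma~\ref{lem:fail} over $\mathcal E$.
By Lemma~\ref{lem:elem},
\[
\sum_{\mathcal E}a_i(\eps)\le2W_i\mathbf 1\{\eta<\Gamma_i\}\lesssim L_iR_i^2+H_i(\eta),\qquad\sum_{\mathcal E}h_i(\eps)\le4H_i(\eta).
\]
The condition $\eps<\delta_i\le24\eps$ holds for at most two tolerances.
Together with Step~2, this gives
\begin{equation}\label{eq:final}
R_O(\tau)\lesssim\Psi_\tau(\eta)+\sum_{i:\,\nu_i<\mu_i}\Bigl[H_i(\eta)\log K+\sum_{\mathcal E}h_i(\eps)\log v\Bigr].
\end{equation}

\emph{Step 4: the three bounds.}
The algorithm does not use $\mu_i$, and~\eqref{eq:class} remains true with $\nu_i$ in place of $\mu_i$.
With that choice the sum over $i$ in~\eqref{eq:final} is empty, and minimizing over $\eta$ gives~(i).

For~(ii), use $v\le2\log_2(2\tau)$ and $\sum_{\mathcal E}h_i(\eps)\le4H_i(\eta)$, and minimize over $\eta$.

For~(iii), take $\eta=\max_iW_i/\tau$.
Lemma~\ref{lem:elem}(b) gives $\eta\tau\le\max_i(L_iR_i^2+2M_i^2/\mu_i)$ and $H_i(\eta)\le(M_i^2/\mu_i)\log(1+2\tau)$.
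Since $h_i\le M_i^2/\mu_i$, inequality~\eqref{eq:v} bounds the inner sum in~\eqref{eq:final} by $(M_i^2/\mu_i)(1+2\log_2\tau)$.
\end{proof}

\section{Conclusion and limitations}
With exact first-order oracles and under the conditions of Theorem~\ref{thm:minimax}, the minimax regret of FMAB is of order $\Phi(T)$.
The only prior information that can change its order is the strong convexity constants.
Without them, \algname{F-Level} retains the logarithmic bound of \algname{F-LCB} up to a factor of $\log K$, and a factor of $(\log K)^{1-o(1)}$ is necessary.

\paragraph{Limitations.}
Our results cover the deterministic convex classes of~\cite{dorn}.
They do not cover stochastic oracles, arbitrary black-box optimizers or best function identification.
The lower bounds are for deterministic algorithms in high dimension.
A gap of $(\log\log K)^4$ remains between Theorems~\ref{thm:price} and~\ref{thm:main}(iii), and we do not know whether the dependence on $\tau$ of the factor in Theorem~\ref{thm:main}(ii) can be removed.
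Each test iteration projects onto the decision set intersected with the current cuts, which costs more than a gradient step.
We have not optimized the constants or evaluated the algorithm numerically.

\appendix

\section{Additional proofs for regret rates}\label{app:upper}
We drop the arm index, except in $f_i^*$.
Let $x^*$ be a minimizer of $f$.
By~\eqref{eq:class}, $f$ is $\mu$-strongly convex, so $f(x)-f_i^*\ge\frac\mu2\|x-x^*\|^2$.

\subsection{Proof of Lemma~\ref{lem:elem}}
Applying~\eqref{eq:class} to two points at distance $R$ gives $\mu R^2\le2W$.
If $\mu>0$, then $MR\le M^2/\mu+\mu R^2/4\le M^2/\mu+W/2$, which proves~(b).

In~(a), the case $MR\le LR^2/2$ is immediate.
Otherwise $W\le2MR$ and $\eta+\mu R^2\le3W\le6MR$, so $H(\eta)\ge h(\eta)\ge MR/6\ge W/12$.

For~(c), $h$ is nonincreasing.
Hence $h(s_1)\le H(\eta)$ and $h(s_{k+1})\log\sqrt2\le\int_{s_k}^{s_{k+1}}h(s)\,ds/s$, and summing proves the claim. \qed

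\subsection{Proof of Lemma~\ref{lem:test}}
If the test returns in its first line, then $\Delta\le\Gamma_i\le\eps$ and there is nothing to prove.
Otherwise put $E_k=f(x_k)-\ell$ and $d_k=\|z_k-z_{k-1}\|$, with $E_0=\eps$ and $\rho_0=C_0=0$.
Call an iteration \emph{complete} if the test does not return in it.
In a complete iteration all three queried values exceed $\ell+\eps/2$.

\paragraph{One iteration and part (b).}
For $z\in\X$ put $x(z)=(1-\alpha)x_{k-1}+\alpha z$ and $p(z)=(3x(z)-y_k)/2$.
With $x_{-1}=c$,
\[
p(z)=(1-\alpha)^2x_{k-2}+\alpha\bigl(\tfrac12-\alpha\bigr)z_{k-1}+\tfrac{3\alpha}{2}z
\]
is a convex combination of points of $\X$.
Hence all queries are feasible.

Let $e=\omega(\alpha\|z-z_{k-1}\|)\le\alpha W$.
Apply the upper inequality in~\eqref{eq:class} at the base point $y_k$, and then twice at the base point $x(z)$.
Using $2\omega(s/2)\le\omega(s)$, we get
\begin{equation}\label{eq:one}
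f(x(z))\le(1-\alpha)f(x_{k-1})+\alpha\cut_{y_k}(z)+e,\qquad f(y_k)+2f(p(z))\le3f(x(z))+2e.
\end{equation}
Both $z=x^*$ and $z=z_k$ satisfy $\cut_{y_k}(z)\le f(x_{k-1})$, and so $f(x(z))\le f(x_{k-1})+\alpha W$.
Part~(b) follows from~\eqref{eq:one}, with $z=x^*$ for $y_k$ and with $z=z_k$ for $x_k$ and $p_k$.

In a complete iteration, the charge of a point $x$ is at most $2(f(x)-\ell)$.
So~\eqref{eq:one} with $z=z_k$ gives
\begin{equation}\label{eq:rec}
E_k\le(1-\alpha)E_{k-1}+\omega(\alpha d_k),\qquad C_k-C_{k-1}\le8E_k+4\omega(\alpha d_k).
\end{equation}
The first inequality is the recursion of~\cite{lan}.
The sets $Q_k$ are convex and nested, so the projection inequality gives
\begin{equation}\label{eq:proj}
\ip{z_k-c}{z_l-c}\ge\rho_l^2\quad(l\le k),\qquad d_k^2\le\rho_k^2-\rho_{k-1}^2.
\end{equation}

\paragraph{A bound in terms of the radius.}
Let iteration $k$ be complete, and put $U_k=\eps/\alpha+\sum_{l\le k}\omega(\alpha d_l)/\alpha$.
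Summing~\eqref{eq:rec} gives $\sum_{l=0}^{k-1}E_l+E_k/\alpha\le U_k$ and then $C_k+E_k/\alpha\le10U_k$.
In particular $k\le2U_k/\eps$.
By~\eqref{eq:proj} and the Cauchy--Schwarz inequality,
\[
U_k\le\frac\eps\alpha+\frac{\alpha L\rho_k^2}{2}+M\rho_k\sqrt k\le\frac\eps\alpha+\frac{\alpha L\rho_k^2}{2}+\frac{U_k}{2}+\frac{M^2\rho_k^2}{\eps}.
\]
Therefore
\begin{equation}\label{eq:radius}
C_k+E_k/\alpha\le20\eps/\alpha+10\bigl(\alpha L+2M^2/\eps\bigr)\rho_k^2.
\end{equation}

\paragraph{Part (a).}
If $\Delta\ge\eps$, the point $\bar x=c+\frac\eps\Delta(x^*-c)$ satisfies $f(\bar x)\le\ell$ and $\mu\|\bar x-c\|^2\le2\eps$.
It thus belongs to every $Q_k$, and
\begin{equation}\label{eq:witness}
\rho_k\le\frac\eps\Delta\|x^*-c\|,\qquad\mu\rho_k^2\le2\eps.
\end{equation}
The test can then return \textsc{clear} only because $\rho_k>\Lambda\rho_m$, where $m$ is the iteration that set $\bar\rho$.
By~\eqref{eq:radius}, $\theta\le(\alpha L+2M^2/\eps)\rho_m^2$.
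Moreover $\|x^*-c\|^2(\Delta+\mu R^2)\le3\Delta R^2$, that is, $M^2\|x^*-c\|^2\le3\Delta h(\Delta)$.
These inequalities and~\eqref{eq:witness} prove~(a).

\paragraph{Part (c).}
It suffices to prove the bound for $C_N$, for every $N\ge1$ such that iteration $N$ is complete.
Termination then follows from $C_N\ge N\eps$.
By~(b), each query in a final iteration $N+1$ (possibly with $N=0$) adds at most $\eps+3(\Delta+C_N)+5\alpha W$.

Suppose that $\Delta\ge\eps$, or $\nu=\mu$, or $\mu R^2\le\eps$.
In each case $\mu\rho_N^2\le2\eps$ and $\rho_N\le R$, so $M^2\rho_N^2/\eps\le3h(\eps)$.
Then~\eqref{eq:radius} gives the bound with $Z=h(\eps)$, which implies the other bounds.

It remains to treat $\Delta<\eps<\mu R^2$.
Here $M^2/\mu\le2h(\eps)$, and for $s\le N$,
\begin{equation}\label{eq:growth}
\mu\|x_s-c\|^2\le4(f(x_s)-f_i^*)+4\Delta\le12E_s.
\end{equation}
Fix $1\le m\le N$.
Define $\sigma_m=\rho_m$, $\sigma_k=(\rho_k^2-\rho_{k-1}^2)^{1/2}$ for $k>m$, and
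\[
w_k=1-(1-\alpha)^{N-k+1},\qquad Y=\sum_{k=m}^Nw_k\sigma_k,\qquad U=E_{m-1}/\alpha+\alpha W+MY.
\]
Unroll~\eqref{eq:rec} from index $m-1$ and use $d_k\le\sigma_k$ and $\sum_k\sigma_k^2\le R^2$. This gives
\[
\sum_{s=m}^NE_s\le\frac{E_{m-1}}{\alpha}+\sum_{k=m}^N\frac{w_k}{\alpha}\,\omega(\alpha d_k)\le U.
\]
As $w_k\ge\alpha$, we also get $C_N\le C_{m-1}+12U$.

Next, $x_s-c=\sum_{l=1}^s\alpha(1-\alpha)^{s-l}(z_l-c)$.
Expand the square, discard the nonnegative terms with an index below $m$, and apply~\eqref{eq:proj}:
\[
\|x_s-c\|^2\ge\sum_{k=m}^s\sigma_k^2\bigl(1-(1-\alpha)^{s-k+1}\bigr)^2.
\]
By concavity, $1-(1-\alpha)^t\ge tw_k/(N-k+1)$ for $0\le t\le N-k+1$.
Summing over $s$ and using~\eqref{eq:growth} gives
\[
V:=\sum_{k=m}^N(N-k+1)w_k^2\sigma_k^2\le3\sum_{s=m}^N\|x_s-c\|^2\le36U/\mu.
\]
For any $\zeta>0$, the Cauchy--Schwarz inequality with weights $N-k+1+\zeta$ yields
\begin{equation}\label{eq:cs}
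Y^2\le\bigl(V+\zeta w_m^2\rho_N^2\bigr)\log\Bigl(1+\frac{N-m+1}{\zeta}\Bigr).
\end{equation}

To obtain the bound with $H(\eps)$, take $m=1$ and $\zeta=U/(\mu R^2)$.
Since $N\le2U/\eps$, inequality~\eqref{eq:cs} gives $M^2Y^2\le74\,UH(\eps)$.
Hence $C_N\le12U\lesssim\eps/\alpha+\alpha W+H(\eps)$.

For the other bound, if $\bar\rho$ is not set by iteration $N$, then $C_N<10\theta+20\eps/\alpha$.
Otherwise let $m$ be the iteration that sets it.
Then $C_{m-1}+E_{m-1}/\alpha<10\theta+20\eps/\alpha$ and $\rho_N\le\Lambda\rho_m$.
Take $\zeta=(N-m+1)/\Lambda^2$, so that $\zeta w_m^2\rho_N^2$ is at most the first term of $V$.
Now~\eqref{eq:cs} gives $M^2Y^2\le144\,Uh(\eps)\log(1+\Lambda^2)$.
Hence $C_N\le C_{m-1}+12U\lesssim\theta+\eps/\alpha+\alpha W+h(\eps)\log\Lambda$. \qed

\section{Lower bounds for deterministic setups}\label{app:lower}
All balls are centered at the origin.
The calls to an arm are numbered starting from its two initial calls.
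Auxiliary notation is local to each proof.

\subsection{Proof of Theorem~\ref{thm:minimax}}
We construct one instance for the smooth terms of $\Phi$ and another for the rest.

\paragraph{Smooth terms.}
Give an arm with $L=0$ the function $\frac\mu2\|x\|^2$.
For an arm with $L>0$ we use Nesterov's quadratic chain~\cite{nesterov}.
Given orthonormal $e_1,\dots,e_4$ and $m\le4$, let
\[
\varphi_m(x)=\frac\mu2\|x\|^2+\frac{L}{16}\sum_{k=0}^m(\xi_k-\xi_{k+1})^2,
\]
where $\xi_0=R/4$, $\xi_k=\ip{e_k}{x}$ for $1\le k\le m$, and $\xi_{m+1}=0$.
Its Hessian lies between $\mu I$ and $(\mu+L/2)I$, so~\eqref{eq:class} holds.
Clipping the coordinates to $[0,R/4]$ shows that the unconstrained minimum $v_m$ is attained in the ball.

At a minimizer $\xi_m\ne0$, since otherwise the stationarity equations would force $\xi_0=0$.
A small move along $e_{m+1}$ therefore shows that $v_{m+1}<v_m$.
The ratio $(v_m-v_{m+1})/(LR^2)$ is a continuous positive function of $\mu/L\in[0,1/2]$.
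So for $m=2,3$ it is at least an absolute constant $c>0$.

Answer according to $\varphi_3-v_3$, choosing $e_k$ at call $k\le3$ orthogonal to the first $k$ query points.
The answer at call $k$ depends only on $e_1,\dots,e_k$.
The value at call $3$ is at least $v_2-v_3\ge cLR^2$.
If the arm never gets a third call, its answers are also those of $\varphi_4-v_3$, with $e_3,e_4$ orthogonal to both query points.
We then give it that function, whose minimum is at most $-cLR^2$.

All observed values are nonnegative and $f^*\le0$.
If $P$ is the set of arms that get a third call, then
\begin{equation}\label{eq:lbsmooth}
R_O(T)\ge c\sum_{i\in P}L_iR_i^2+cT\max_{i\notin P}L_iR_i^2\ge c\sum_iL_iR_i^2,
\end{equation}
where an empty maximum is $0$.
This proves the theorem if all $M_i=0$, so assume otherwise.

\paragraph{Nonsmooth terms: one arm.}
Fix $\eps>0$.
For an arm with $M>0$, put
\[
\gamma=M/5,\qquad\rho=\min\{R/2,\ \gamma/(8\mu)\},\qquad\tilde H(\eps)=\int_0^{\rho^2}\frac{\gamma^2\,ds}{\eps+\mu s}.
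\]
Since $\min\{R,M/\mu\}\le40\rho$, the part of the integral defining $H$ over $s\le M^2/\mu^2$ is $O(\tilde H)$.
The remaining part is nonempty only if $\mu R>M$, and is then at most $\mu R^2\le LR^2$.
Thus
\begin{equation}\label{eq:Htilde}
H(\eps)\lesssim\tilde H(\eps)+LR^2.
\end{equation}
Starting from $s_1=\rho^2$, define
\[
b_k=\eps+\tfrac\mu2s_k,\qquad a_k=2b_k/\gamma,\qquad s_{k+1}=s_k-a_k^2,
\]
until the first negative term, which we call $s_{N+2}$.
At call $k\le N$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the first $k$ query points.
With $c_k=-\sum_{l<k}a_le_l$, define
\[
q_k(x)=b_k+\gamma\ip{e_k}{x}+\tfrac\mu2\|x-c_k\|^2\quad(k\le N),\qquad q_{N+1}(x)=\eps+\tfrac\mu2\|x-c_{N+1}\|^2.
\]
At call $k$, return the value of $\max_{l\le\min\{k,N+1\}}q_l$ and the gradient of its first active piece.
The final function is the maximum used at the last call.

If $x$ is the $k$th query and $k<l\le N$, then $q_l(x)=q_k(x)\ge b_k$, because $b_k-b_l=\frac\mu2\sum_{k\le m<l}a_m^2$.
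Likewise $q_{N+1}(x)\le q_k(x)$ for $k\le N$.
So all answers agree with the final function.
The value at call $k\le N$ is at least $b_k$, and every value is at least $\eps$.

The final function is $\frac\mu2\|x\|^2$ plus a maximum of affine functions with slopes of norm at most $9\gamma/8$.
Its linearization error at distance $s$ is thus between $\frac\mu2s^2$ and $\frac\mu2s^2+\frac M2s\le\omega(s)$, so~\eqref{eq:class} holds.
For $l\le k\le N$ we have $\|c_{k+1}\|\le\rho$ and
\[
q_l(c_{k+1})=b_l-2b_l+\tfrac\mu2(s_l-s_{k+1})<0.
\]
Hence the minimum is negative if the arm gets at most $N$ calls, and is at most $\eps$ otherwise.

We now estimate $\sum_kb_k$.
The intervals $[\max\{s_{k+1},0\},s_k]$ with $k\le N+1$ cover $[0,\rho^2]$ and have lengths at most $4b_k^2/\gamma^2$.
On the $k$th interval, $\eps+\mu s\ge b_k/2$.
This is clear if $b_k\le2\eps$.
Otherwise $b_k\le\mu\rho^2$, and $\eps+\mu s\ge b_k(1-2\mu b_k/\gamma^2)\ge b_k/2$.
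It follows that $\sum_{k\le N+1}b_k\ge\tilde H/8$.

Each $b_k$ is at most $\eps+\mu\rho^2/2$.
Also $\mu\rho^2\le\eps+\tilde H/32$, since $\mu\rho^2>\eps$ implies $\tilde H\ge\gamma^2/(2\mu)\ge32\mu\rho^2$.
Dropping at most three terms gives
\begin{equation}\label{eq:sumb}
\sum_{k=3}^Nb_k\ge\tilde H(\eps)/16-5\eps.
\end{equation}
For an arm with $M=0$, use $\eps+\frac\mu2\|x\|^2$ and set $N=0$ and $\tilde H=0$.

\paragraph{Nonsmooth terms: all arms.}
By continuity and monotonicity, we can choose $\eps$ with $\sum_i\tilde H_i(\eps)=112\,\eps T$.
If some arm gets at most $N_i$ calls, then $f^*<0$ and $R_O(T)\ge\eps T$.
Otherwise $f^*\le\eps$, and~\eqref{eq:sumb} gives $R_O(T)\ge7\eps T-5\eps K-\eps T\ge\eps T$.

By~\eqref{eq:Htilde}, $\Phi(T)\lesssim\eps T+\sum_iL_iR_i^2$.
So either this instance or the one in~\eqref{eq:lbsmooth} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
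We build a $1$-strongly convex function for which it is expensive to prove a lower bound from cuts alone.
The expense recurs at each of about $\log K/\log\log K$ accuracies.
An algorithm that avoids it on some arm cannot exclude that this arm is the one with $\mu_i=1/K$.

\paragraph{Parameters.}
Let $q=\lceil\log^2K\rceil$ and $n_s=\lceil K^{1/4}\rceil q^s$.
Let $S$ be the largest integer with $n_S\le\sqrt K$, so that $S$ is of order $\log K/\log\log K$.
For $1\le s\le S$, \emph{stage} $s$ of an arm consists of its calls $n_{s-1}+1,\dots,n_s$, and we put $\eps_s=1/(100n_{s-1})$.

Let $D=\lceil\log_2K\rceil$.
Let $\mathcal I$ be the set of triples $a=(s,d,m)$ with $1\le s\le S$, $0\le d\le D$ and $1\le m\le D+1$.
Let $\lambda$ be the least integer with $4^{\lambda-1}\ge|\mathcal I|$, so that $\lambda\lesssim\log\log K$.

\paragraph{The oracle of one arm.}
The oracle keeps a growing orthonormal system, initially empty.
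The system is partitioned into a set $E$ and sets $E_{a,l}$, for $a\in\mathcal I$ and $0\le l<\lambda$.
In addition, each vector may be assigned to one \emph{group} $(s,d)$, and $P_{s,d}$ is the projector onto the span of that group.
For $a=(s,d,m)$, define
\begin{gather*}
\chi_a(x)=2^{-m}\bigl(\|P_{s,d}x\|-2^{-m}\bigr)_+,\qquad\phi_{a,l}(x)=\max_{e\in E_{a,l}\cup\{0\}}\ip{e}{x},\\
F_l(x)=\max_{I\subseteq\mathcal I,\ |I|\le4^l}\ \sum_{a\in I}\bigl[\chi_a(x)+2^{-l}\phi_{a,l}(x)\bigr],\\
f(x)=\frac12\|x\|^2+\max_{e\in E}\ip{e}{x}+\frac1\lambda\sum_{l=0}^{\lambda-1}F_l(x).
\end{gather*}
For each stage $s$, the current system also defines the point
\[
p_s=-3\eps_s\sum_{e\in E}e\;-\;12\lambda\sum_{d,m,l}2^{l-m-d}\sum_{e\in E_{(s,d,m),l}}e.
\]
Its norm never decreases.
The oracle tries to keep all cuts negative at $p_s$.

A \emph{new vector} is a unit vector orthogonal to the system and to all query points so far, including the current one.
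At a repeated point, the oracle repeats its answer.
At any other point $x$ it proceeds as follows.
\begin{enumerate}
\item Add a new vector to $E$.
\item For each $l$, fix a set $I_l$ of size $\min\{4^l,|\mathcal I|\}$ that attains $F_l(x)$. Note that $I_{\lambda-1}=\mathcal I$.
\item Perform this step only if the call lies in a stage $s$ and $\|p_s\|\le1$ held before the call.
For each $d$ with $\|P_{s,d}x\|>2^{-D}$, choose $m$ with $2^{1-m}<\|P_{s,d}x\|\le2^{2-m}$.
Then $a=(s,d,m)\in\mathcal I$.
Add a new vector to $E_{a,l}$, where $l$ is the least index with $a\in I_l$.
If $\|p_s\|\le1$ still holds after all these additions, assign all vectors created in this call to the group $(s,d')$ with $2^{-d'-1}<\|p_s\|\le2^{-d'}$.
Here $d'\le D$, since $\|p_s\|\ge3\eps_s\ge1/K$.
\item Return $f(x)$ and the subgradient
\begin{equation}\label{eq:subgrad}
x+e_0+\frac1\lambda\sum_l\sum_{a\in I_l}\bigl[\chi_a'(x)+2^{-l}e_{a,l}\bigr].
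\end{equation}
Here $e_0$ attains the maximum over $E$, and $e_{a,l}$ attains $\phi_{a,l}(x)$, with a nonzero vector preferred in a tie.
The vector $\chi_a'(x)$ is the gradient of $\chi_a$ if $\chi_a(x)>0$, and zero otherwise.
\end{enumerate}
We run this construction for at most $K^{3/2}$ calls and create at most $D+2$ vectors per call, so dimension $K^2$ suffices.

New vectors do not change the value of $f$ at earlier query points, and they can only increase $f$ elsewhere.
So all answers are valid for the function obtained by stopping the construction at any later time.
All returned values are nonnegative by the first step, while $f(0)=0$.

The function $f$ is $1$-strongly convex.
Formula~\eqref{eq:subgrad} defines a subgradient at every point of the ball, and we claim that its norm is at most $5$.
Indeed, $\sum_{m:\,2^{-m}<r}2^{-m}\le2r$ and the groups are orthogonal, so $\|\sum_{a\in I_l}\chi_a'(x)\|\le2\|x\|$.
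Also $\|2^{-l}\sum_{a\in I_l}e_{a,l}\|\le1$ by orthogonality.
Thus~\eqref{eq:class} holds with $(\mu,L,M)=(1,0,12)$.

\begin{lemma}\label{lem:cert}
Let $1\le s\le S$, and suppose that the arm has received at most $n_s$ calls.
Then at least one of the following holds:
\begin{itemize}
\item[(a)] the values returned so far in stage $s$ have sum $\gtrsim\lambda^{-3}\log K$;
\item[(b)] $\|p_s\|\le1$ and $\cut_x(p_s)\le-2\eps_s$ for every query point $x$ so far.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{If $\|p_s\|>1$, then (a) holds.}
Consider a vector added to $E_{a,l}$ in step~3, with $a=(s,d,m)$.
We have $\chi_a(x)\ge4^{-m}$.
If $l=0$, then $F_0(x)\ge4^{-m}$.
If $l\ge1$, then $a\notin I_{l-1}$, so each of the $4^{l-1}$ terms of $F_{l-1}(x)$ is at least $4^{-m}$.
In both cases $4^{l-m}\le4\lambda f(x)$.
The vector therefore adds at most $576\lambda^3f(x)4^{-d}$ to $\|p_s\|^2$.

The group $(s,d)$ was nonempty before the call, so $2^{-d}<2\|p_s\|$ at that time.
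There is at most one such vector for each $d$, and hence $\sum4^{-d}\le6\|p_s\|^2$.
Including the vector added to $E$, the call raises $\|p_s\|^2$ to at most $(1+3456\lambda^3f(x))\|p_s\|^2+9\eps_s^2$.
If $\Sigma$ is the sum of the values returned in stage $s$, then for large $K$,
\[
\|p_s\|^2\le9\eps_s^2n_s\exp(3456\lambda^3\Sigma)\le K^{-1/5}\exp(3456\lambda^3\Sigma).
\]
So $\|p_s\|>1$ implies~(a).

\emph{If $\|p_s\|\le1$, then (b) holds.}
In this case every vector created in stage $s$ belongs to a group.
Hence $p_s=p^0+\sum_dP_{s,d}p_s$, where $p^0$ comes from the vectors added to $E$ before stage $s$.
We have $\|p^0\|^2\le9\eps_s^2n_{s-1}=0.09\,\eps_s$.
The rule for assigning groups gives $\|P_{s,d}p_s\|\le2^{-d}$.

Fix a query point $x$, and linearize each term of $f$ as in the answer given at $x$.
Writing $g$ for a group, we obtain
\[
\cut_x(p_s)\le\ip{x}{p_s}-\frac12\|x\|^2-3\eps_s+2\sum_g\|P_gx\|\,\|P_gp_s\|+\frac1\lambda\sum_l\sum_{a\in I_l}2^{-l}\ip{e_{a,l}}{p_s}.
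\]
Call the last term $A$. All of its summands are nonpositive.
Groups of earlier stages satisfy $P_gp_s=P_gp^0$, so the Cauchy--Schwarz inequality gives
\[
\cut_x(p_s)\le\Bigl(3\|x\|\,\|p^0\|-\frac12\|x\|^2\Bigr)-3\eps_s+3\sum_d2^{-d}\|P_{s,d}x\|+A.
\]
The bracket is at most $\frac92\|p^0\|^2\le\eps_s/2$.
The indices $d$ with $\|P_{s,d}x\|\le2^{-D}$ contribute at most $6/K\le\eps_s/2$.

For any other $d$, the point $x$ was first queried in stage $s$.
Step~3 then chose $a=(s,d,m)\in I_l$ and added to $E_{a,l}$ a vector orthogonal to $x$.
By the tie rule, $e_{a,l}\in E_{a,l}$, so the corresponding summand of $A$ equals $-12\cdot2^{-m-d}$.
This offsets $3\cdot2^{-d}\|P_{s,d}x\|\le12\cdot2^{-m-d}$, and different $d$ use different summands.
Hence $\cut_x(p_s)\le-2\eps_s$.
\end{proof}

\paragraph{All arms.}
Give every arm its own copy of this oracle, and put $t_s=\lfloor Kn_s/4\rfloor\le T$.
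After round $t_s$ there have been $t_s+2K\le Kn_s/2$ calls.
So at least $K/2$ arms have received at most $n_s$ calls.

Suppose that for some $s$ one of these arms satisfies Lemma~\ref{lem:cert}(b).
Stop all constructions after round $t_s$, and replace the function of that arm by
\[
\hat f(y)=\max_x\Bigl\{\cut_x(y)+\frac{1}{2K}\|y-x\|^2\Bigr\},
\]
where $x$ ranges over its query points.
Strong convexity of $f$ gives $\hat f\le f$, with equality at the query points.
So $\hat f$ is consistent with all answers.
It is $1/K$-strongly convex, and its pieces have gradients of norm at most $6$, so it satisfies~\eqref{eq:class} with $(\mu,L,M)=(1/K,0,12)$.

On this instance $f^*\le\hat f(p_s)\le-2\eps_s+2/K\le-\eps_s$.
All values observed up to round $t_s$ are nonnegative, so
\[
R_O(T)\ge t_s\eps_s\ge Kq/500\gtrsim K\log^2K.
\]

Otherwise, for every $s$, at least $K/2$ arms satisfy Lemma~\ref{lem:cert}(a) after round $t_s$.
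Stop all constructions after round $t_S$.
The stages are disjoint and contain no initial calls, and $f^*\le0$. Hence
\[
R_O(T)\gtrsim\frac{SK\log K}{\lambda^3}\gtrsim\frac{K\log^2K}{(\log\log K)^4}.
\]
In this instance every arm is $1$-strongly convex, so any one of them may be labeled with $\mu_i=1/K$. \qed

\end{document}
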